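\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Attractive Basin of the S-Stress Under the Unit Ball Rule:\\ Worst-Case Radii in the Plane and in Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constants and in the worst case over a class of random networks, how accurate a starting point must be for gradient flow on the s-stress to localize a range-limited sensor network. The $n$ nodes are drawn independently from a density bounded above and below on a convex body in $\R^d$, $d=2,3$. All distances below a small range $r$ are known exactly, and $m=nr^d\geq C\log n$. In the plane, for densities that vary slowly at scale $r$, the flow converges exponentially whenever the root mean square error in every disk of radius $r$ is at most $cr$. No bound on individual nodes is needed. The basin thus has entrywise radius at least $cr$ and Frobenius radius at least $cr\sqrt m$, and a folded configuration shows that both orders are attained within this class of densities. In space, the worst-case Frobenius radius is only of order $r$: for uniform nodes in a spherical sector, one misplaced node creates a spurious local minimum. Finally, with one or more extra columns, in either dimension, no spurious second-order stationary point has local root mean square error below $cr$. All statements hold with high probability.
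\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper studies the local landscape of the s-stress function in multi-hop Sensor Network Localization (SNL). Li and Sun \cite[Thm.~III.2]{LiSun} proved that the s-stress satisfies a regularity condition near the ground truth when distances are sampled by the Bernoulli rule. For a well-conditioned network of unit diameter, their region allows a small constant error at every node. A real sensor, however, measures only its neighbors. For this \emph{unit ball rule}, they observed a basin numerically and suspected that the basin or the global landscape degenerates \cite[App.~D-C]{LiSun}. They left open both the local landscape and the effect of lifting the rank \cite[Sec.~VI]{LiSun}. We show how far their theorem extends to this rule, and we construct examples that prevent it from extending further.

\subsection{Mathematical Setup}
Let $d\in\{2,3\}$ and let $K\subset\R^d$ be compact and convex with nonempty interior. The positions $\mathbf p_1,\dots,\mathbf p_n$ are independent with density $\rho$ on $K$, where $A^{-1}\leq\rho\leq A$. We call $\rho$ \emph{$\eta$-slowly varying} if $\rho(\mathbf p)\leq(1+\eta)\rho(\mathbf p')$ for all $\mathbf p,\mathbf p'\in K$ with $|\mathbf p-\mathbf p'|\leq r$. The uniform density has this property. So does any fixed positive continuous density, once $r$ is small.

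The edge set $\Omega$ consists of the unordered pairs with $|\mathbf p_i-\mathbf p_j|<r$. Degrees are of order $m:=nr^d$. There are no anchors and no noise. For $Y\in\R^{n\times k}$ with rows $y_i$ and $k\geq d$, the s-stress is
\begin{equation}
f(Y)=\frac14\sum_{\{i,j\}\in\Omega}\big(|y_i-y_j|^2-|\mathbf p_i-\mathbf p_j|^2\big)^2 .
\end{equation}
Let $\M$ be the set of congruent copies of the ground truth in $\R^k$, reflections included. Besides $\|\Delta\|_F$ and $\|\Delta\|_{2,\infty}=\max_i|\Delta_i|$, we use the local root mean square norm
\begin{equation}
\|\Delta\|_{\loc}^2=\sup_{z\in\R^d}\frac1m\sum_{i:\,|\mathbf p_i-z|<r}|\Delta_i|^2 .
\end{equation}
When every ball of radius $r$ holds at most $Cm$ nodes,
\begin{equation}\label{eq:norms}
m^{-1/2}\|\Delta\|_{2,\infty}\leq\|\Delta\|_{\loc}\leq\min\{C\|\Delta\|_{2,\infty},\ m^{-1/2}\|\Delta\|_F\}.
\end{equation}
For each of the three norms, $\dist_\bullet(Y)$ denotes the distance from $Y$ to $\M$. The \emph{aligned residual} of $Y$ is $Y$ minus a point of $\M$ that is closest in Frobenius norm. For $k=d$, the \emph{basin radius} is
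\[
\mathcal R_\bullet=\inf\{\dist_\bullet(Y_0):\ \text{the flow }\dot Y=-\nabla f(Y)\text{ from }Y_0\text{ does not converge to a point of }\M\}.
\]
We call $Y_0$ \emph{trapped} if there is a level above $f(Y_0)$ that $f$ reaches on every continuous path from $Y_0$ to $\M$. Trapped points form an open set, and every continuous descent method fails from them.

Throughout, $c$ and $C$ are positive constants that depend only on $K$, $A$ and $k$, and also on $\eta$ in Theorem~\ref{thm:lower}(1). All results assume
\begin{equation}\label{eq:regime}
r\leq c,\qquad m\geq C\log n .
\end{equation}
They hold with probability at least $1-n^{-2}$, simultaneously for all $Y$.

\subsection{Related Work}
For uniformly sampled distances, Tasissa and Lai \cite{TL} proved convex recovery, and local non-convex guarantees appear in \cite{LiSun,SCT}. These arguments rely on the sampling operator being unbiased, which fails under the unit ball rule.

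For the complete graph, spurious local minima exist when $k=d$ \cite{Song,CMRB}. The simple example of Criscitiello et al.\ \cite{CMRB} misplaces a single point. Lifting removes all spurious minima on the complete graph \cite{CMRB,Cri}, and Yan and Zhao \cite{YZ} showed that $k=d+1$ suffices. Both \cite{Cri} and \cite{YZ} leave incomplete graphs open.

Under the unit ball rule, error bounds are known for semidefinite programming \cite{JM} and for shortest-path scaling \cite{KO}. Arias-Castro and Vishwanath \cite{AV} proved that global stress minimizers are stable on lateration graphs. Lei et al.\ \cite{LZY} proved non-convexity of an anchored loss and exhibited two local minimizers for one sensor with three anchors. Folds have long been recognized as a practical cause of failure \cite{PBDT}. We know of no earlier determination of the basin radius in terms of $n$ and $r$.

Several of our tools are borrowed. The regularity condition comes from \cite{CLS} by way of \cite{LiSun}. Covering a geometric graph by cliques is used in \cite{JM}. Deducing uniqueness of equilibria from Korn-type estimates goes back to John \cite{John}, and nonlocal Korn inequalities are known in peridynamics \cite{Men}. Localized energy inequalities for two-dimensional flows follow Struwe \cite{Str}. The hidden convexity of the one-sensor problem \cite{BSL} lies behind the first step of Appendix~\ref{app:lift}.

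\subsection{Major Contributions}
Under \eqref{eq:regime}, we prove the following.
\begin{itemize}
\item \emph{A planar basin without incoherence.} For $k=d=2$ and slowly varying densities, the regularity condition holds whenever $\dist_{\loc}(Y)\leq cr$. The unregularized flow converges from this whole set (Theorem~\ref{thm:plane}).
\item \emph{Matching examples.} Within that class of densities, $\mathcal R_{2,\infty}\asymp r$ and $\mathcal R_F\asymp r\sqrt m$ in the worst case. For $d=3$ one always has $\mathcal R_F\geq cr$, and the uniform density on a spherical sector gives $\mathcal R_F<r$ (Proposition~\ref{prop:entry} and Theorem~\ref{thm:lower}).
\item \emph{A gain from lifting.} For $k>d$, no spurious second-order stationary point has $\dist_{\loc}(Y)\leq cr$ (Theorem~\ref{thm:lift}). On the sector, the local distance to the nearest spurious local minimum therefore grows by a factor of at least $c\sqrt m$.
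\end{itemize}

\emph{Organization:} Section~\ref{sec:bg} fixes the scaling and states a discrete Korn inequality. Section~\ref{sec:main} presents the results, and Section~\ref{sec:end} discusses their limits. The longer proofs are in the appendices.

\emph{Notation:} $|\cdot|$ is the Euclidean norm, $B(z,t)$ is an open ball, $j\sim i$ means $\{i,j\}\in\Omega$, and $\avg$ is an arithmetic mean. For a node array $u$ we put $u_{ij}=u_i-u_j$ and $\partial u=(u_{ij})_\Omega$. An affine map is identified with the array of its values at the nodes. Node arrays $u$ and edge arrays $a$ have the normalized norms
\[
\|u\|_p^p=\frac1m\sum_i|u_i|^p,\qquad \|a\|_p^p=\frac1{m^2}\sum_\Omega|a_{ij}|^p .
\]

\section{Background}\label{sec:bg}
\subsection{Rescaling, Sampling and Alignment}
Theorems and propositions are stated in the original units. Lemmas and all proofs use the range as the unit of length. Thus $x_i=\mathbf p_i/r$, $L=1/r$, $K_r=LK$ and $n=mL^d$. We regard $\rho$ as a function on $K_r$, extended by zero, so that a set $S$ holds $m\int_S\rho$ nodes on average. The matrix $X$ has rows $x_i$, padded with zeros if $k>d$.

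\begin{lemma}\label{lem:sample}
Fix $\epsilon>0$. If $m\geq C(\epsilon)\log n$, then with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:sample}
\Big|\frac1m\sum_{x_i\in B}g(x_i)-\int_Bg\rho\Big|\leq\epsilon
\end{equation}
for every ball $B$ of radius at most $2$ and every $1$-Lipschitz function $g:B\to[-1,1]$.
\end{lemma}
The proof is in Appendix~\ref{app:aux}. We work on this event. The constant $\epsilon$ is always chosen last, and we assume $1/m\leq\epsilon$. By convexity, $B(z,1/4)\cap K_r$ contains a ball of radius $c$ for every $z\in K_r$. Hence the following hold for all affine maps $T$ and all $z\in K_r$:
\begin{itemize}
\item[(G1)] every ball of radius $2$ holds at most $Cm$ nodes;
\item[(G2)] $\frac1m\sum_{x_i\in B(z,1/4)}|T(x_i)|^2\geq c\,(|T(z)|^2+|\nabla T|^2)$;
\item[(G3)] $\sup_{K_r}|T|+L|\nabla T|\leq C\big(\frac1n\sum_i|T(x_i)|^2\big)^{1/2}$.
\end{itemize}
Here (G3) follows by integrating (G2) over $z$. By (G2), each ball $B(z,1/4)$ with $z\in K_r$ holds at least $cm$ nodes, and the graph is connected. Deleting one node only replaces $\epsilon$ by $2\epsilon$, so these properties survive the deletion.

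Let $X^\circ\in\M$ be closest to $Y$ in Frobenius norm, and let $X'\in\M$ be arbitrary. The array $X^\circ-X'$ is affine, and its Frobenius norm is at most $2\|Y-X'\|_F$. By (G3),
\begin{equation}\label{eq:align}
\|X^\circ-X'\|_{2,\infty}+L|\nabla(X^\circ-X')|\leq Cn^{-1/2}\|Y-X'\|_F\leq C\|Y-X'\|_{\loc}.
\end{equation}
So the aligned residual realizes $\dist_{\loc}$ and $\dist_{2,\infty}$ up to a constant factor.

Call $u\in\R^{n\times d}$ \emph{normal} if it is orthogonal to every affine map with skew-symmetric gradient. Let $k=d$. After a rigid motion of $Y$ we may assume $X^\circ=X$, and then the aligned residual is normal. By (G3), the centered ground truth has least singular value at least $cL\sqrt n$. Below this Frobenius distance, the Procrustes formula shows that $X^\circ$ is unique and continuous in $Y$, and that every normal $u$ is the aligned residual of $X+u$.

For $Y=X+\Delta$, set
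\[
a_{ij}=\ip{x_{ij}}{\Delta_{ij}},\qquad b_{ij}=|\Delta_{ij}|^2,\qquad s_{ij}=|y_{ij}|^2-|x_{ij}|^2=2a_{ij}+b_{ij}.
\]
On edges, $a_{ij}^2\leq b_{ij}$. The $i$-th row of $\nabla f(Y)$ is $\sum_{j\sim i}s_{ij}y_{ij}$. Therefore
\begin{equation}\label{eq:q}
\ip{\nabla f(Y)}{\Delta}=\sum_\Omega s_{ij}(a_{ij}+b_{ij})=\sum_\Omega q(x_{ij},\Delta_{ij}),\qquad
q(h,v):=2\ip hv^2+3\ip hv|v|^2+|v|^4 .
\end{equation}

\subsection{A Discrete Korn Inequality}
The next lemma takes the place of the distortion bounds available under the Bernoulli rule. Its proof, in Appendix~\ref{app:aux}, uses only (G1)--(G3).

\begin{lemma}\label{lem:korn}
For $u\in\R^{n\times d}$, let $a(u)_{ij}=\ip{x_{ij}}{u_{ij}}$.
\begin{itemize}
\item[(1)] For every $u$, $\ \|\partial u\|_2\leq C(\|a(u)\|_2+L^{-1}\|u\|_2)$.
\item[(2)] If $u$ is normal and $p\in\{2,4\}$, then $\|\partial u\|_p+L^{-1}\|u\|_p\leq C\|a(u)\|_p$.
\item[(3)] If $u$ is normal and $d=3$, then $\|u\|_{\loc}\leq C\|a(u)\|_2$.
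\end{itemize}
\end{lemma}

\section{The Attractive Basin Under the Unit Ball Rule}\label{sec:main}
\subsection{An Entrywise Region}
We start with the direct analogue of the inequality in \cite[Thm.~III.2(1)]{LiSun}.

\begin{proposition}\label{prop:entry}
Let $k=d\in\{2,3\}$. If $\dist_{2,\infty}(Y)\leq cr$, then the aligned residual $\Delta$ satisfies
\begin{equation}\label{eq:reg}
\ip{\nabla f(Y)}{\Delta}\geq c\,mr^4\|\Delta\|_F^2 .
\end{equation}
Consequently $\mathcal R_F\geq cr$.
\end{proposition}
\begin{proof}
On each edge, $q\geq a^2-\frac54b^2\geq a^2-5\|\Delta\|_{2,\infty}^2b$. By \eqref{eq:align} and Lemma~\ref{lem:korn}(2),
\[
\sum_\Omega q\geq\frac12\sum_\Omega a^2\geq cmL^{-2}\|\Delta\|_F^2 .
\]
This is \eqref{eq:reg} in the original units. Since $\dist_{2,\infty}\leq\dist_F$, a flow started with $\dist_F\leq cr$ has exponentially decreasing $\dist_F$. Its speed then also decays exponentially, so it converges to a point of $\M$.
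\end{proof}

\subsection{The Basin in the Plane}
Proposition~\ref{prop:entry} constrains every node, and it does not show that the flow stays in the entrywise region. In the plane, both restrictions can be overcome.

\begin{theorem}\label{thm:plane}
Let $k=d=2$. There is $\eta_0>0$, depending only on $K$, such that the following hold if $\rho$ is $\eta_0$-slowly varying.
\begin{itemize}
\item[(1)] Inequality \eqref{eq:reg} holds whenever $\dist_{\loc}(Y)\leq cr$.
\item[(2)] If $\dist_{\loc}(Y_0)\leq cr$, the gradient flow from $Y_0$ converges to a point of $\M$, and
\[
\dist_F(Y(t))\leq Ce^{-cmr^4t}\dist_F(Y_0).
\]
\end{itemize}
In particular, $\mathcal R_{\loc}\geq cr$, $\ \mathcal R_{2,\infty}\geq cr$ and $\mathcal R_F\geq cr\sqrt m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:coer} for (1) and Appendix~\ref{app:flow} for (2). The last claim follows from \eqref{eq:norms}.
\end{proof}

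The theorem tolerates nodes that are misplaced by $c\sqrt m$ radio ranges, and such nodes may occur all over the network. The reason is that the contribution of one displaced node to \eqref{eq:q} integrates to a perfect square.

\begin{lemma}\label{lem:one}
Under the assumptions of Theorem~\ref{thm:plane}, for every node $i$ and every $v\in\R^2$,
\[
\frac1m\sum_{j\sim i}q(x_{ij},v)\geq c\,(|v|^2+|v|^4).
\]
\end{lemma}
\begin{proof}
The set $S=(K_r-x_i)\cap B(0,1)$ is star-shaped about the origin. Let $\varrho(\vartheta)$ be its radial function in the direction $e_\vartheta$. Write $v=t\nu$ with $|\nu|=1$, and put $g(\vartheta)=\varrho(\vartheta)\ip{e_\vartheta}{\nu}$. Polar coordinates give
\begin{equation}\label{eq:square}
\int_Sq(-h,v)\,dh=\int_0^{2\pi}\varrho^2\Big(\frac12t^2g^2-t^3g+\frac12t^4\Big)d\vartheta=\frac{t^2}2\int_0^{2\pi}\varrho^2(g-t)^2d\vartheta .
\end{equation}
There is $\kappa=\kappa(K)>0$ such that, for each point of $K$, some disk of radius $\kappa$ in $K$ lies at distance at least $\kappa$ from that point. For $r\leq\kappa$, convexity then gives $\varrho=1$ on an arc whose length is bounded below in terms of $K$. The functions $1,\cos\vartheta,\sin\vartheta$ are linearly independent on an arc. Hence \eqref{eq:square} is at least $c_K(t^2+t^4)$, where $c_K$ depends only on $K$.

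For $|h|\leq1$ we have $|q(h,v)|\leq4(t^2+t^4)$. So replacing $\rho$ by $\rho(x_i)$ changes the integral of $q\rho$ by at most $4\pi\eta_0\rho(x_i)(t^2+t^4)$. Take $\eta_0=c_K/(8\pi)$. By \eqref{eq:sample}, passing from the integral to the sum costs at most $C\epsilon(t^2+t^4)$.
\end{proof}

In dimension $d$, the same radial integration produces the quadratic form $\frac2{d+2}g^2-\frac3{d+1}gt+\frac1dt^2$. Its discriminant has the sign of $(d-2)(d+4)$. The plane is therefore the borderline case of this computation.

\subsection{Examples That Limit the Basin}
\begin{theorem}\label{thm:lower}
Let $k=d$.
\begin{itemize}
\item[(1)] Let $K=[0,1]^2$ and $\eta\in(0,1]$. There is $A=A(\eta)$ with the following property. For every $r\leq c$, there is an $\eta$-slowly varying density with $A^{-1}\leq\rho\leq A$, constant outside a corner of diameter $Cr$, for which some trapped point satisfies
\begin{equation}\label{eq:near}
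\dist_{2,\infty}(Y_0)\leq Cr,\qquad\dist_F(Y_0)\leq Cr\sqrt m .
\end{equation}
\item[(2)] For the uniform density on $[0,1]^2$, some $Y_0$ satisfies \eqref{eq:near} and has $\ip{\nabla f(Y_0)}{\Delta}<0$, where $\Delta$ is its aligned residual.
\item[(3)] For the uniform density on $K=\{h\in\R^3:|h|\leq1,\ h_3\geq|h|/2\}$, a trapped point is obtained from the ground truth by moving one node by less than $r$. Moreover, $f$ has a local minimizer $\hat Y$ with $f(\hat Y)>0$ and $\dist_{\loc}(\hat Y)\leq Cr/\sqrt m$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (1) shows that none of the three radii in Theorem~\ref{thm:plane} can be improved in order under that theorem's hypotheses. Part (2) shows that the region where \eqref{eq:reg} holds has the optimal order even on the uniform square. In particular, the region of \cite{LiSun} does not carry over to the unit ball rule: its entrywise radius must shrink by a factor of order $r$. Part (3) and Proposition~\ref{prop:entry} give $cr\leq\mathcal R_F<r$ on the sector. So Theorem~\ref{thm:plane} is false in space, however dense the network is.

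\subsection{The Effect of Lifting}
The rank reduction routine of \cite{LiSun} first optimizes with $k=d+2$. The next theorem shows that a single extra column already removes the local minimum of Theorem~\ref{thm:lower}(3). Slow variation is not assumed.

\begin{theorem}\label{thm:lift}
Let $d\in\{2,3\}$ and $k\geq d+1$. If $\nabla f(Y)=0$, $\nabla^2f(Y)\succeq0$ and $\dist_{\loc}(Y)\leq cr$, then $Y\in\M$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lift}.
\end{proof}

On the sector with $k=3$, the nearest spurious local minimizer is at local distance of order $r/\sqrt m$. The upper bound is Theorem~\ref{thm:lower}(3), and the lower bound follows from Proposition~\ref{prop:entry} and \eqref{eq:norms}. With $k\geq4$, there is none within $cr$.

\section{Conclusion and Discussion}\label{sec:end}
In the noiseless models considered here, the worst-case Frobenius radius of the attractive basin has order $r\sqrt m$ in the plane, for slowly varying densities, and order $r$ in space. Our constants are not explicit, so the results do not cover the small networks simulated in \cite{LiSun}. The following questions remain open.
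\begin{itemize}
\item \textbf{The uniform square.} There we show only that \eqref{eq:reg} fails at distance $Cr$. Our trapped fold needs a trough in the density, and the true basin for the uniform density may be larger.
\item \textbf{Entrywise basin in space.} Proposition~\ref{prop:entry} excludes spurious stationary points when $\dist_{2,\infty}\leq cr$. We have not proved that the flow converges from this whole set.
\item \textbf{Lifted dynamics.} Theorem~\ref{thm:lift} concerns the landscape only. We give no convergence rate for $k>d$, and we do not claim that its radius is optimal.
\end{itemize}

\appendices
\section{Proof of Theorem~\ref{thm:plane}}
Let $\mathcal N_i=\{j:|x_j-x_i|<1\}$. Let $\bar\Delta_i$ be the mean of $\Delta$ over $\mathcal N_i$, and put $v_i=\Delta_i-\bar\Delta_i$. Define a seminorm by
\[
\osc(\Delta)^2=\max_i\frac1m\sum_{j\in\mathcal N_i}|\Delta_j-\bar\Delta_i|^2\leq\|\Delta\|_{\loc}^2 .
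\]
Adjacent nodes have at least $cm$ common neighbors, by (G2) at their midpoint. Therefore
\begin{equation}\label{eq:means}
|\bar\Delta_i-\bar\Delta_j|\leq C\osc(\Delta)\quad(j\sim i),\qquad\frac1m\sum_{j\in\mathcal N_i}|v_j|^2\leq C\osc(\Delta)^2 .
\end{equation}
For $j\in\mathcal N_i$, every node of $B(\frac{x_i+x_j}2,\frac14)$ is within range of $j$ and of every node of $B(x_i,\frac14)$. Averaging over the resulting two-step paths gives
\begin{equation}\label{eq:poinc}
\frac1m\sum_{j\in\mathcal N_i}|\Delta_j-\bar\Delta_i|^2\leq\frac C{m^2}\sum_{\{j,l\}\in\Omega,\ j,l\in\mathcal N_i}b_{jl}.
\end{equation}

\subsection{A Weighted Regularity Condition}\label{app:coer}
For weights $w_i>0$, put $\bar w_{ij}=(w_i+w_j)/2$ and
\begin{align*}
\mathsf N&=\frac1m\sum_iw_i|\Delta_i|^2, &
\mathsf D&=\frac1{m^2}\sum_\Omega\bar w_{ij}(b_{ij}+b_{ij}^2),\\
\mathsf H&=\frac1{4m^2}\sum_\Omega\bar w_{ij}s_{ij}^2, &
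\mathsf Q&=\frac1{m^2}\sum_\Omega\bar w_{ij}\,q(x_{ij},\Delta_{ij}).
\end{align*}
Since $s=2a+b$, $q=s(a+b)$ and $a^2\leq b$,
\begin{equation}\label{eq:cs}
\mathsf H\leq C\mathsf D,\qquad\mathsf Q\leq C\sqrt{\mathsf H\mathsf D}.
\end{equation}

\begin{lemma}\label{lem:coer}
There are constants $\delta_0\in(0,1)$ and $R_0\geq2$ with the following property. Let $\osc(\Delta)\leq\delta_0$ and $R_0\leq R\leq L$, and suppose $|\log w_i-\log w_j|\leq1/R$ on every edge. Then
\[
\mathsf Q\geq c\mathsf D-CR^{-2}\mathsf N .
\]
If $w\equiv1$ and $\Delta$ is normal, then $\mathsf Q\geq c\mathsf D$.
\end{lemma}
\begin{proof}
Fix $\theta\in(0,1/2]$ so small that Lemma~\ref{lem:one} also holds for
\[
\tilde q(h,v)=q(h,v)-\theta(\ip hv^2+|v|^4).
\]
On every edge, $\tilde q\geq-2b^2$ and $\tilde q\geq\frac12b^2-3b^{3/2}\geq-C$. Let $\gamma,\tau\in(0,1/2)$ be constants fixed below. Take $\delta_0$ so small that $\delta_0^2\leq\gamma^3\tau^4$ and that \eqref{eq:means} gives $|\bar\Delta_i-\bar\Delta_j|\leq\tau/2$. Call a node $i$ \emph{bad} if $|v_i|>\tau$.

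\emph{Edges with no bad end.} Here $b\leq9\tau^2$, so $\tilde q\geq-18\tau^2b$.

\emph{Edges with a bad end.} For a bad node $i$, call a neighbor $j$ \emph{quiet} if $|\Delta_j-\bar\Delta_i|\leq\gamma\tau$. A quiet neighbor is not bad, so an edge from a bad node to a quiet neighbor is counted only once. By Markov's inequality, at most $\gamma\tau^2m$ neighbors of $i$ are not quiet. For quiet $j$ we have $|\Delta_{ij}-v_i|\leq\gamma|v_i|$ and $\bar w_{ij}=w_i(1+O(1/R))$. Lemma~\ref{lem:one} therefore gives
\[
\sum_{j\text{ quiet}}\bar w_{ij}\,\tilde q(x_{ij},\Delta_{ij})\geq mw_i\,(c-C\gamma-C/R)\,(|v_i|^2+|v_i|^4).
\]
The negative parts of the other terms at $i$ sum to at most $C\gamma\tau^2mw_i\leq C\gamma mw_i|v_i|^2$. Choose $\gamma$ small and $R_0$ large, independently of $\tau$. Then the edges with a bad end have a nonnegative total.

The two cases together give
\begin{equation}\label{eq:prekorn}
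m^2\mathsf Q\geq\theta\sum_\Omega\bar w\,(a^2+b^2)-18\tau^2\sum_\Omega\bar w\,b .
\end{equation}
For $u_i=\sqrt{w_i}\,\Delta_i$ we have $|u_{ij}-\sqrt{\bar w_{ij}}\,\Delta_{ij}|\leq CR^{-1}(|u_i|+|u_j|)$. Lemma~\ref{lem:korn}(1) and $R\leq L$ yield
\[
\sum_\Omega\bar w\,b\leq C\sum_\Omega\bar w\,a^2+Cm^2R^{-2}\mathsf N .
\]
Insert this into \eqref{eq:prekorn} and choose $\tau$ small. For the last claim, use Lemma~\ref{lem:korn}(2) instead.
\end{proof}

If $\dist_{\loc}(Y)\leq c$, the aligned residual has $\osc(\Delta)\leq\delta_0$ by \eqref{eq:align}. With $w\equiv1$, Lemmas~\ref{lem:coer} and \ref{lem:korn}(2) give $\mathsf Q\geq c\mathsf D\geq cL^{-2}\|\Delta\|_2^2$. This proves Theorem~\ref{thm:plane}(1).

\subsection{Convergence of the Flow}\label{app:flow}
Rescale time so that $\dot y_i=-\frac1m\sum_{j\sim i}s_{ij}y_{ij}$. The new time is $mr^2$ times the original one. The flow exists for all time because $f\geq0$ bounds $\int\|\dot Y\|_F^2\,dt$. Assume that $X$ is closest to $Y_0$. Put $\Delta(t)=Y(t)-X$ and $\delta=\|\Delta(0)\|_{\loc}$. By \eqref{eq:align}, $\delta$ is as small a constant as we wish.

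Suppose that $t_1\leq L^2$ and $\osc(\Delta)\leq\delta_0$ on $[0,t_1]$. Steps 1--3 show that $\osc(\Delta(t_1))\leq C\delta$. Use the weights
\[
w_i=e^{-|x_i-z|/R},\qquad R=\max\{R_0,\sqrt{t_1}\},
\]
where $z\in\R^2$ is arbitrary. Because $d=2$, we have $\mathsf N(0)\leq CR^2\delta^2$. Also $\|\Delta\|_{\loc}^2\leq C\sup_z\mathsf N$.

\emph{Step 1: the weighted error.} We have
\[
\dot{\mathsf N}=-\frac2{m^2}\sum_\Omega s_{ij}\ip{y_{ij}}{w_i\Delta_i-w_j\Delta_j}
=-2\mathsf Q-\frac1{m^2}\sum_\Omega(w_i-w_j)\,s_{ij}\ip{y_{ij}}{\Delta_i+\Delta_j}.
\]
On an edge, let $\mu=\min\{|\Delta_i|,|\Delta_j|\}$. Then $|\Delta_i+\Delta_j|\leq b^{1/2}+2\mu$ and $|s_{ij}||y_{ij}|\leq C(b^{1/2}+b^{3/2})$. By Young's inequality, for any $\lambda>0$, each term of the last sum has absolute value at most
\[
\bar w_{ij}\Big[(\lambda+C/R)(b+b^2)+C_\lambda\big(R^{-2}\mu^2+R^{-4}\mu^4\big)\Big].
\]
Since $\mu^4\leq|\Delta_i|^2|\Delta_j|^2$, we have $m^{-2}\sum_\Omega\bar w\mu^4\leq C\|\Delta\|_{\loc}^2\mathsf N$. Choose $\lambda$ small and enlarge $R_0$. Lemma~\ref{lem:coer} gives
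\[
\dot{\mathsf N}\leq-c\mathsf D+CR^{-2}\big(1+R^{-2}\|\Delta\|_{\loc}^2\big)\mathsf N .
\]
As long as $\|\Delta\|_{\loc}\leq R$ and $t\leq t_1\leq R^2$, Gr\"onwall's inequality yields
\begin{equation}\label{eq:gron}
\mathsf N(t)+\int_0^t\mathsf D\leq C\mathsf N(0)\leq CR^2\delta^2 .
\end{equation}
This holds for every $z$, so $\|\Delta\|_{\loc}\leq CR\delta<R$. By continuity, \eqref{eq:gron} holds on all of $[0,t_1]$. If $t_1\leq R_0^2$, it already gives $\osc(\Delta(t_1))\leq C\delta$. From now on let $t_1=R^2\geq4$.

\emph{Step 2: outlying nodes return in bounded time.} Let $M(t)=\max_i|v_i|$, and consider a time at which $M\geq1$. Write $y_{ij}=v_i+g_j$, where $g_j=x_{ij}-(\Delta_j-\bar\Delta_i)$. By \eqref{eq:means}, $|g_j|\leq CM$ and $\frac1m\sum_{j\sim i}|g_j|^2\leq C$. Expanding the cubic $s_{ij}y_{ij}$ gives
\[
\dot y_i=-\frac{\deg(i)}m|v_i|^2v_i+O(|v_i|^2+M).
\]
In particular, $|\dot y_j|\leq CM(1+|v_j|^2)$ for all $j$. Averaging over $\mathcal N_i$ and using \eqref{eq:means}, we get $|\frac d{dt}\bar\Delta_i|\leq CM$. Since $\deg(i)\geq cm$, it follows that $\dot M\leq-cM^3+CM^2$ at almost every such time. Hence $M\leq C$ on $[1,t_1]$, whatever $M(0)$ is. On this interval, $|y_{ij}|\leq C$ on all edges.

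\emph{Step 3: the weighted stress.} On $[1,t_1]$,
\begin{align*}
\dot{\mathsf H}&=\frac1{m^2}\sum_i\sum_{j\sim i}\bar w_{ij}s_{ij}\ip{y_{ij}}{\dot y_i}\\
&\leq\frac1m\sum_iw_i\Big(-|\dot y_i|^2+\frac CR\,|\dot y_i|\,\frac1m\sum_{j\sim i}|s_{ij}|\Big)\leq CR^{-2}\mathsf H .
\end{align*}
By \eqref{eq:cs} and \eqref{eq:gron},
\begin{equation}\label{eq:H}
\mathsf H(t_1)\leq\frac C{t_1}\int_{t_1/2}^{t_1}\mathsf H\leq\frac C{R^2}\int_0^{t_1}\mathsf D\leq C\delta^2 .
\end{equation}
At time $t_1$, Lemma~\ref{lem:coer}, \eqref{eq:cs} and \eqref{eq:gron} give $c\mathsf D\leq C\sqrt{\mathsf H\mathsf D}+C\delta^2$. So $\mathsf D(t_1)\leq C\delta^2$ for every $z$, and \eqref{eq:poinc} gives $\osc(\Delta(t_1))\leq C\delta$.

\emph{Step 4: conclusion.} When $C\delta<\delta_0$, continuity shows that Steps 1--3 apply with $t_1=L^2$. For $R=L$ and $z\in K_r$, the weights lie between $c$ and $1$. Thus \eqref{eq:gron} and \eqref{eq:H} give
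\[
\|\Delta(t)\|_F\leq C\|\Delta(0)\|_F\leq C\delta\sqrt n\quad(t\leq L^2),\qquad f(Y(L^2))\leq Cm^2\delta^2 .
\]
For $t\geq L^2$, use the aligned residual $\Delta^\circ(t)$ and the weights $w\equiv1$. By \eqref{eq:align}, $\osc(\Delta^\circ(L^2))\leq C\delta$. As long as $\osc(\Delta^\circ)\leq\delta_0$, Lemma~\ref{lem:coer} gives $\mathsf Q\geq c\mathsf D$, which has two consequences. First, $\dist_F$ decreases exponentially at rate $cL^{-2}$, so $\Delta^\circ$ remains continuous. Second, \eqref{eq:cs} and the monotonicity of $f$ give $\mathsf D\leq C\mathsf H=Cf/m^2\leq C\delta^2$. By \eqref{eq:poinc}, $\osc(\Delta^\circ)\leq C\delta<\delta_0$, so these estimates persist for all time. Hence $\dist_F(Y(t))\leq Ce^{-ct/L^2}\dist_F(Y_0)$, which is the stated rate in the original time. The flow converges to a point of $\M$ as in Proposition~\ref{prop:entry}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
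In parts (1) and (2), $K_r=[0,L]^2$, $\nu=(1,1)/\sqrt2$ and $\xi(x)=\ip x\nu$. The number $\ell$ is a large constant, fixed before $r$ and $\epsilon$. In the estimates of these two parts, $c$ and $C$ are absolute.

\subsection{A Trapped Fold}
Define
\[
\rho(x)=\rho_0\,(1+\eta)^{-(\ell-|\xi(x)-2\ell|)_+}.
\]
When $r\ell$ is small, the normalizing constant $\rho_0$ lies in $[1,2]$. The density is $\eta$-slowly varying and equals $\rho_0$ outside the strip $\ell<\xi<3\ell$. We may take $A=2(1+\eta)^\ell$.

Obtain $Y_0$ by reflecting all nodes with $\xi<2\ell$ across the line $\xi=2\ell$. At most $C\ell^2m$ nodes move, each by at most $4\ell$. This gives \eqref{eq:near}.

Only edges that cross the line have $s_{ij}\neq0$. On them $|s_{ij}|\leq1$, because folding does not increase distances. These edges lie in $C\ell$ disks of radius $2$ centered on the line. If $\epsilon\leq(1+\eta)^{-\ell}$, each disk holds at most $Cm(1+\eta)^{-\ell}$ nodes. Hence
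\begin{equation}\label{eq:foldcost}
f(Y_0)\leq C\ell\,(1+\eta)^{-2\ell}m^2 .
\end{equation}

Take two disks of radius $1/2$ in $K_r$, one in $\{\xi<\ell\}$ and one in $\{\xi>3\ell\}$. Their node sets are cliques. For either clique $P$, let $X_P$ and $Y_P$ be the centered submatrices, and let $S_P=(s_{ij})_{i,j\in P}$. Since $\rho=\rho_0$ on the disks, \eqref{eq:sample} gives $\sigma_{\min}(X_P)^2\geq cm$.

Suppose $\det(X_P^TY_P)=0$. Then some unit vector $g$ in the range of $X_P$ has $Y_P^Tg=0$. This vector is orthogonal to $\mathbf 1$, so
\[
\|S_P\|_F\geq g^TS_Pg=2|X_P^Tg|^2-2|Y_P^Tg|^2\geq cm .
\]
Therefore $f(Y)\geq cm^2$.

The product of the two determinants is negative at $Y_0$ and positive on $\M$. So every path from $Y_0$ to $\M$ reaches the level $cm^2$. For large $\ell=\ell(\eta)$, this level exceeds \eqref{eq:foldcost}. \qed

\subsection{Failure of the Regularity Condition}
Let $Y_0=X+\Delta'$, where $\Delta'_i=\frac32(\ell-\xi(x_i))_+\,\nu$. Then \eqref{eq:near} holds. On an edge inside $\{\xi\leq\ell\}$,
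\[
a=-\tfrac32\xi(x_{ij})^2,\qquad b=\tfrac94\xi(x_{ij})^2,\qquad q=-\tfrac9{16}\xi(x_{ij})^4 .
\]
This corner contains $c\ell^2$ disjoint disks of radius $1/2$. By (G2) and Jensen's inequality, each contributes at most $-cm^2$. At most $C\ell m^2$ edges cross the line $\xi=\ell$, and each contributes at most $C$. Edges outside the corner contribute zero.

By \eqref{eq:align}, the aligned residual $\Delta$ differs from $\Delta'$ by an affine map with gradient at most $Cr\ell$. The vector $s_{ij}y_{ij}$ is bounded, and it vanishes on all but $C\ell^2m^2$ edges. Hence
\[
\ip{\nabla f(Y_0)}{\Delta}\leq m^2(-c\ell^2+C\ell+Cr\ell^3).
\]
This is negative when $\ell$ is large and $r$ is small. \qed

\subsection{A One-Node Trap in Space}
Let $h$ be uniform on the sector $K$. Then $|h|$ has density $3t^2$ on $[0,1]$, and $h_3/|h|$ is independent of it and uniform on $[1/2,1]$. Hence
\[
\mathbb Eh_3=\tfrac9{16},\qquad\mathbb Eh_3^2=\tfrac7{20},\qquad\mathbb Eh_1^2=\mathbb Eh_2^2=\tfrac18 .
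\]
The limiting cost of moving a node at the apex by $v$, divided by $m$, is
\[
V(v)=\tfrac14\mathbb E\big(|v|^2-2\ip hv\big)^2=\tfrac14|v|^4-\tfrac9{16}v_3|v|^2+\tfrac7{20}v_3^2+\tfrac18(v_1^2+v_2^2).
\]
On the axis $v=te_3$, its derivative is $t\,(t^2-\frac{27}{16}t+\frac7{10})$. The quadratic factor is negative at $7/8$ and positive at $1$, so its larger root $t_*$ lies in $(7/8,1)$.

The point $v_*=t_*e_3$ is stationary, and the Hessian there is diagonal. The axial entry is positive because $t_*$ is the larger root. The two transverse entries equal
\[
t_*^2-\tfrac98t_*+\tfrac14=\tfrac9{16}\big(t_*-\tfrac45\big)>0 .
\]
So there are absolute constants $\beta\in(0,1/2)$ and $\beta'>0$ such that $V\geq V(v_*)>0$ on the ball $|v-v_*|\leq\beta$, and $V\geq V(v_*)+\beta'$ on its boundary.

By \eqref{eq:sample}, some node, say node $1$, lies within $C\epsilon^{1/3}$ of the apex. Let $\Omega'$ be the set of edges among the other nodes. Write $y_1=x_1+v$ and $y_i=x_i+u_i$ for $i\geq2$. For a small constant $\gamma$, consider the compact set
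\[
\mathcal S=\Big\{(u,v):\ u\text{ is normal on the nodes }2,\dots,n,\quad\sum_{\Omega'}|u_{ij}|^2\leq\gamma^2m,\quad|v-v_*|\leq\beta\Big\}.
\]
Apply Lemma~\ref{lem:korn} to the network without node $1$. On $\mathcal S$, part (3) gives $\|u\|_{\loc}\leq C\gamma/\sqrt m$, and so $\|u\|_{2,\infty}\leq C\gamma$. Since $s^2\geq2a^2-b^2$, part (2) gives $\sum_{\Omega'}s_{ij}^2\geq c\sum_{\Omega'}|u_{ij}|^2$ once $\gamma$ is small.

For the edges at node $1$, use \eqref{eq:sample}, the identity $B(0,1)\cap K_r=K$ (up to a null set), and the bound $\frac1m\sum_{j\sim1}|u_j|\leq C/\sqrt m$. These edges contribute $m\,(V(v)+O(\epsilon^{1/3}))$ to $f$. Therefore
\[
f(0,v_*)\leq m\big(V(v_*)+C\epsilon^{1/3}\big),
\]
while on the relative boundary of $\mathcal S$,
\[
f\geq m\big(V(v_*)+\min\{\beta',c\gamma^2\}-C\epsilon^{1/3}\big).
\]
For small $\epsilon$, the second level is strictly higher than the first, and $f>0$ on $\mathcal S$.

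Aligning the nodes $2,\dots,n$ with the ground truth makes $(u,v)$ a continuous function of $Y$ near all rigid images of $\mathcal S$, invariant under rigid motions. On $\M$ this function equals $(0,0)\notin\mathcal S$. So a path from $(0,v_*)$ to $\M$ meets a rigid image of the relative boundary of $\mathcal S$. Thus $(0,v_*)$ is trapped, and it moves one node by $t_*<1$.

A minimizer $\hat Y$ of $f$ on $\mathcal S$ lies in the relative interior. By the same continuity, it is a local minimizer of $f$ on $\R^{n\times3}$. Finally, $\|\hat Y-X\|_{\loc}\leq\|u\|_{\loc}+|v|/\sqrt m\leq C/\sqrt m$. \qed

\section{Proof of Theorem~\ref{thm:lift}}\label{app:lift}
After a rigid motion of $\R^k$, the closest copy is $X$. Write $\Delta_i=(u_i,\zeta_i)\in\R^d\times\R^{k-d}$. Optimality of the alignment implies that $u$ is normal and that $\zeta$ is orthogonal to all affine maps. By \eqref{eq:align}, $\delta=\|\Delta\|_{\loc}$ is a small constant. Put $M=\|\Delta\|_{2,\infty}$.

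\emph{Step 1: $M$ is small.} Choose $i$ with $|\Delta_i|=M$, and put $v=\Delta_i$. With averages over $j\sim i$, define
\[
\sigma_j=|v|^2+2\ip{x_{ij}}v,\qquad\bar\sigma=\avg\sigma_j,\qquad G=\avg\,\sigma_j(x_{ij}+v).
\]
We have $\avg|\Delta_j|\leq C\delta$ and $|\Delta_j|\leq M$. So stationarity at node $i$ gives $|G|\leq C\delta(1+M)^2$. Since $G=M^2v+O(M+M^2)$, it follows that $M\leq C$ and $|G|\leq C\delta$. The last $k-d$ coordinates of $G$ then give $|\bar\sigma||\zeta_i|\leq C\delta$.

The second derivative of $f$ in the last coordinate of $y_i$ is $\sum_{j\sim i}(s_{ij}+2\ip{y_{ij}}{e_k}^2)\geq0$. Hence $\bar\sigma+2|\zeta_i|^2\geq-C\delta$. Multiplying by $\bar\sigma^2$ gives $\bar\sigma^3\geq-C\delta$. Since $\sigma_j=2\ip{x_{ij}+v}v-M^2$,
\[
\avg\sigma_j^2=2\ip Gv-\bar\sigma M^2\leq C\delta^{1/3}.
\]
Now $\sigma_j$ is an affine function of $x_j$ whose value at $x_i$ is $M^2$. By (G2), $M^4\leq C\delta^{1/3}$.

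\emph{Step 2: the stress controls the extra coordinates.} We prove that
\begin{equation}\label{eq:bend}
\|\partial\zeta\|_8^8\leq CM^4E,\qquad\text{where }E:=\|s\|_2^2 .
\end{equation}
Let $P=P_z$ be one of the cliques defined in Appendix~\ref{app:aux}. Let $\Pi$ be the orthogonal projection of $\R^P$ onto the complement of the affine functions. With $S_P=(s_{ij})_{i,j\in P}$,
\[
\Pi S_P\Pi=-2(\Pi Y_P)(\Pi Y_P)^T .
\]
The diagonal of $S_P$ vanishes, and the entries of $I-\Pi$ are $O(1/m)$ by (G2). Let $T_z$ be the least squares affine fit of $\zeta$ on $P$. The diagonal entries of the last identity give
\[
|\zeta_i-T_z(x_i)|^2\leq C\big(\avg_{j\in P}|s_{ij}|+\avg_{j,l\in P}|s_{jl}|\big).
\]
Also $|T_z|\leq CM$ on $B(z,2)$, by (G2). In the notation of Lemma~\ref{lem:glue}, we therefore have $E_4\leq CE$ and $E_8\leq CM^4E$. The glued function $U$ satisfies $\|U\|_{L^\infty}\leq CM$ and, by \eqref{eq:glue1}, $\|\nabla^2U\|_{L^4}^4\leq CE$.

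By \eqref{eq:morrey}, some affine $T$ has $\|U-T\|_{L^\infty}\leq CL^{2-d/4}E^{1/4}$. Then \eqref{eq:glue2} gives $\|\zeta-T\|_4\leq CL^2E^{1/4}$. Since $\zeta$ is orthogonal to $T$, we have $\|T\|_2\leq\|\zeta-T\|_2$. By (G3) and H\"older's inequality, $\sup_{K_r}|T|\leq CL^{2-d/4}E^{1/4}$. So $\|U\|_{L^\infty}$ is at most both $CM$ and $CL^{2-d/4}E^{1/4}$. Taking the geometric mean,
\[
L^{d/8-1}\|U\|_{L^\infty}\leq CM^{1/2}E^{1/8}.
\]
Now \eqref{eq:gn} gives $\|\nabla U\|_{L^8}^8\leq CM^4E$, and \eqref{eq:glue2} with $p=8$ proves \eqref{eq:bend}.

\emph{Step 3: the stress vanishes.} Pair $\nabla f(Y)=0$ with the direction $(2u,\zeta)$. This gives $\sum_\Omega s_{ij}(s_{ij}+|u_{ij}|^2)=0$, so $E\leq\|\partial u\|_4^4$ by Cauchy--Schwarz.

On the other hand, $2a(u)_{ij}=s_{ij}-|u_{ij}|^2-|\zeta_{ij}|^2$ and $|s_{ij}|\leq CM$. Lemma~\ref{lem:korn}(2) and \eqref{eq:bend} give
\[
\|\partial u\|_4^4\leq C\big(M^2E+M^4\|\partial u\|_4^4+M^4E\big)\leq CM^2\|\partial u\|_4^4 .
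\]
By Step 1, $CM^2<1$. Hence $\partial u=0$ and $E=0$, and \eqref{eq:bend} gives $\partial\zeta=0$. The graph is connected and $\Delta$ has mean zero, so $\Delta=0$. \qed

\section{Auxiliary Lemmas}\label{app:aux}
\subsection{Proof of Lemma~\ref{lem:sample}}
Take a grid of cubes with a small constant side $\lambda$. At most $C\lambda^{-d}n$ cubes meet $K_r$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$ every cube's node count is within $m\lambda^{d+1}$ of its mean. A ball $B$ of radius at most $2$ meets $O(\lambda^{-d})$ cubes, and its boundary meets $O(\lambda^{1-d})$ of them. The function $g$ varies by $O(\lambda)$ on each cube inside $B$. So the error in \eqref{eq:sample} is at most $C\lambda$. \qed

\subsection{Classical Inequalities}
We use the following inequalities for smooth functions $U$ on $K_r$ and $p\in\{2,4\}$. They hold on bounded Lipschitz domains, and the powers of $L$ come from dilating $K$.

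Korn's inequality \cite{AD} states that, for $U:K_r\to\R^d$,
\begin{equation}\label{eq:ckorn}
\min_{W=-W^T}\|\nabla U-W\|_{L^p}\leq C\|\nabla U+\nabla U^T\|_{L^p}.
\end{equation}
If $U$ has mean zero, the Poincar\'e and Sobolev inequalities \cite{AF} give
\begin{equation}\label{eq:sob}
\|U\|_{L^p}\leq CL\|\nabla U\|_{L^p},\qquad\text{and, for }d=3,\qquad\|U\|_{L^6}\leq C\|\nabla U\|_{L^2}.
\end{equation}
The Poincar\'e inequality and the embedding $W^{2,4}\subset L^\infty$ \cite{AF} give
\begin{equation}\label{eq:morrey}
\min_{T\text{ affine}}\|U-T\|_{L^\infty}\leq CL^{2-d/4}\|\nabla^2U\|_{L^4}.
\end{equation}
The Gagliardo--Nirenberg inequality \cite{BM} gives
\begin{equation}\label{eq:gn}
\|\nabla U\|_{L^8}\leq C\|U\|_{L^\infty}^{1/2}\|\nabla^2U\|_{L^4}^{1/2}+CL^{d/8-1}\|U\|_{L^\infty}.
\end{equation}

\subsection{Gluing Local Affine Fits}
Let $\mathcal Z$ be a maximal $\frac1{16}$-separated subset of $K_r$. For $z\in\mathcal Z$, the set $P_z=\{i:x_i\in B(z,1/2)\}$ is a clique whose size is of order $m$. Each node belongs to at most $C$ of these cliques. Let $(\phi_z)$ be a smooth partition of unity on $K_r$, with $\phi_z$ supported in $B(z,1/8)$ and with first and second derivatives bounded by $C$.

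\begin{lemma}\label{lem:glue}
Let $u$ be a node array, let $(T_z)_{z\in\mathcal Z}$ be affine maps, and let $p\in\{2,4,8\}$. Put
\[
e_z^p=\frac1m\sum_{i\in P_z}|u_i-T_z(x_i)|^p,\qquad E_p=\sum_ze_z^p,\qquad\bar e_z=\max_{|z'-z|\leq3}e_{z'},\qquad U=\sum_z\phi_zT_z .
\]
Then on $B(z,2)\cap K_r$,
\begin{equation}\label{eq:glue1}
|U-T_z|+|\nabla U-\nabla T_z|+|\nabla^2U|\leq C\bar e_z .
\end{equation}
Moreover, for every affine $T$,
\begin{equation}\label{eq:glue2}
\begin{aligned}
\|\partial(u-T)\|_p&\leq C\big(E_p^{1/p}+\|\nabla(U-T)\|_{L^p}\big),\\
\|u-T\|_p&\leq C\big(E_p^{1/p}+\|U-T\|_{L^p}\big),\\
\|u-T\|_{\loc}&\leq C\big(E_p^{1/p}+\|U-T\|_{L^6}\big).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
If $|z-z'|\leq1/4$, both cliques contain the nodes of $B(z,1/4)$. By (G2), the value at $z$ and the gradient of $T_z-T_{z'}$ are at most $C(e_z+e_{z'})$. If $|z-z'|\leq17/8$, we chain this estimate along the segment from $z$ to $z'$ and obtain the bound $C\bar e_z$. Since $U-T_z=\sum_{z'}\phi_{z'}(T_{z'}-T_z)$, this proves \eqref{eq:glue1}. It also shows that
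\[
\frac1m\sum_{x_i\in B(z,2)}|u_i-T_z(x_i)|^p\leq C\bar e_z^p .
\]
For \eqref{eq:glue2}, subtract $T$ from $u$ and from every $T_z$, so that $T=0$. Put $B_z=B(z,1)\cap K_r$. By \eqref{eq:glue1} and the equivalence of norms on affine maps,
\[
|\nabla T_z|\leq C\big(\bar e_z+\|\nabla U\|_{L^1(B_z)}\big),\qquad\sup_{B(z,2)}|T_z|\leq C\big(\bar e_z+\|U\|_{L^1(B_z)}\big).
\]
Every edge has both ends in some $B(z,2)$, and these balls have bounded overlap. Summing over $z$, with (G1) and H\"older's inequality, gives the first two bounds. The third follows because the nodes of any unit ball lie in at most $C$ cliques.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:korn}}
Fix $P=P_z$ and write $a=a(u)$. Let $\tilde x_i$ be the positions centered on $P$, and put
\[
\Sigma=\avg_{j\in P}\tilde x_j\tilde x_j^T,\qquad\alpha^p=\avg_{i,j\in P}|a_{ij}|^p .
\]
By (G2), $\Sigma\succeq cI$. Expanding $a_{ij}=\ip{\tilde x_i-\tilde x_j}{u_i-u_j}$ shows that $\Sigma u_i+\avg_ja_{ij}\tilde x_j$ is an affine function of $x_i$. So some affine $T^0$ satisfies $\avg_i|u_i-T^0(x_i)|^p\leq C\alpha^p$.

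Let $F=\nabla T^0$. Then $\avg_{i,j}|\ip{x_{ij}}{Fx_{ij}}|\leq C\alpha$, and
\[
\avg_{i,j}\ip{x_{ij}}{Fx_{ij}}\,\tilde x_i\tilde x_j^T=-\Sigma(F+F^T)\Sigma .
\]
Hence $\|F+F^T\|\leq C\alpha$. Replace $F$ by its skew-symmetric part, keeping the value of $T^0$ at $z$, and call the result $T_z$. Then $e_z\leq C\alpha$, so $E_p\leq C\|a\|_p^p$.

By \eqref{eq:glue1}, the glued function satisfies $\|\nabla U+\nabla U^T\|_{L^p}\leq C\|a\|_p$. By \eqref{eq:ckorn}, \eqref{eq:sob} and \eqref{eq:glue2}, there is an affine $T$ with skew-symmetric gradient such that
\begin{equation}\label{eq:modT}
\|\partial(u-T)\|_p+L^{-1}\|u-T\|_p\leq C\|a\|_p .
\end{equation}
When $d=3$ and $p=2$, we also get $\|u-T\|_{\loc}\leq C\|a\|_2$.

By (G1) and (G3), $\|\partial T\|_p\leq CL^{-1}\|T\|_p$. Together with \eqref{eq:modT} and $\|T\|_2\leq\|u\|_2+\|u-T\|_2$, this proves (1).

If $u$ is normal, then $\|T\|_2\leq\|u-T\|_2$. By (G3), H\"older's inequality and \eqref{eq:modT},
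\[
\sup_{K_r}|T|\leq CL^{-d/p}\|u-T\|_p\leq CL^{1-d/p}\|a\|_p .
\]
Thus $\|T\|_p\leq CL\|a\|_p$, which proves (2). For $d=3$ and $p=2$, it also gives $\|T\|_{\loc}\leq C\|a\|_2$, which proves (3). \qed

\end{document}
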